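# A Short Consistency Proof for Density Estimation with Sparse Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse grid density estimation builds an estimate from $M$ samples by solving a regularized linear system with one unknown for each of $N$ grid points. The main theorem of Peherstorfer, Pflüger, and Bungartz asserts that this estimate converges almost surely in $L^2$. Their argument assumes mixed smoothness of the density, sets the regularization parameter $\lambda$ to zero, and lets first $M$ and then $N$ tend to infinity. We prove the theorem, with this order of limits, in a few lines by passing to the limit in the linear system. The proof needs no interpolation error bound, and it covers every square-integrable density on the unit cube and every sequence $\lambda\to0$. In a separate part, we show that $M$ and $N$ cannot grow independently if $\lambda=0$. We then establish the simultaneous limit on regular sparse grids in two cases: without any coupling for the identity regularization with $\lambda=M^{-\gamma}$, $0<\gamma<1/4$, and for any regularization with $\lambda\to0$ if $N/M\to0$.

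## 1 Introduction

Let $\boldsymbol x_1,\boldsymbol x_2,\dots$ be independent samples from a distribution with an unknown density $f$ on $\Omega=[0,1]^d$. A grid-based method turns the first $M$ samples into an estimate $\hat f_N$ with $N$ degrees of freedom. A basic requirement is consistency: with probability one, the estimate should approach $f$ as the data set and the grid grow.

We consider the estimator of Peherstorfer, Pflüger, and Bungartz [8], which combines the spline smoothing approach of [7] with sparse grids [1]. Its consistency is Theorem 4.1 of [8]. The proof there assumes $f\in H^2_{\mathrm{mix}}$ and $\lambda=0$. It inserts the sparse grid interpolant $\tilde f_N$ of $f$ and splits the error into two inner products. One is treated with Young's inequality and the sparse grid interpolation error bound, and the other with the strong law of large numbers for the function $\hat f_N-\tilde f_N$. The limit $M\to\infty$ is taken first and $N\to\infty$ second. Because $\hat f_N-\tilde f_N$ depends on the samples, this use of the strong law needs a further argument.

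Related analyses estimate the size of the error. Roberts and Bolt [9] outline a convergence analysis of another sparse grid density estimator. Deluzet, Guillet, and Narski [4] bound the bias and the noise of the unregularized Galerkin estimator under mixed smoothness assumptions. The closest earlier idea is much older. For $\lambda=0$, the method is a projection estimator in the sense of Čencov [2]. Such estimators are classically analyzed in an orthonormal basis, by bounding the variances of the empirical coefficients and using completeness, see also [10].

We follow this projection viewpoint and claim no new principle. Our observation is that the theorem of [8] requires no error estimate at all. The right hand side of the linear system converges by the scalar strong law, so its solution converges, and the limit is the best approximation of $f$ on the grid. This removes the interpolant, the error splitting, the smoothness assumption, and the sample-dependent test function. No orthonormal basis or variance computation takes their place.

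Sec. 2 and Sec. 3 fix the notation. The theorem and its entire proof are in Sec. 4.1. The statement in [8] writes the limit as $M\to\infty,N\to\infty$ without naming an order, so we also examine the simultaneous limit. Sec. 4.2 shows that it fails without further hypotheses, and Sec. 4.3 proves it under two different ones.

## 2 The spline smoothing estimator

Throughout, $f\in L^2(\Omega)$, and $(\cdot,\cdot)$ and $\|\cdot\|$ denote the inner product and the norm of $L^2(\Omega)$. Let $V_N$ be the span of linearly independent continuous functions $\phi_1,\dots,\phi_N$. Given a symmetric positive semidefinite bilinear form $c$ and a parameter $\lambda\ge0$, the estimator $\hat f_N=\sum_i\alpha_i\phi_i$ is defined by

$$(\hat f_N,s)+\lambda\,c(\hat f_N,s)=\frac1M\sum_{j=1}^M s(\boldsymbol x_j)\qquad\text{for all }s\in V_N. \tag{2.1}$$

In matrix form, this is the system (4.6) of [8],

$$(\boldsymbol R+\lambda\boldsymbol C)\,\boldsymbol\alpha=\boldsymbol b, \tag{2.2}$$

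where $R_{ik}=(\phi_i,\phi_k)$, $C_{ik}=c(\phi_i,\phi_k)$, and $b_i=\frac1M\sum_j\phi_i(\boldsymbol x_j)$. The Gram matrix $\boldsymbol R$ is positive definite, so the solution exists and is unique.

## 3 Sparse grid spaces

The one-dimensional hierarchical hat functions on $[0,1]$ are $\phi_{l,i}(x)=\max\{1-|2^lx-i|,0\}$, with level $l\ge1$ and odd index $0<i<2^l$. Grids with boundary points also use $\phi_{0,0}$ and $\phi_{0,1}$. Everything below holds for both variants.

For $k\ge1$, let $U_k$ be the space of continuous piecewise linear functions on the mesh of width $2^{-k}$, with zero boundary values if boundary points are not used. The hat functions of level at most $k$ are a basis of $U_k$, because their values at the nodes, ordered by level, form a triangular matrix with unit diagonal.

The $d$-dimensional hat functions are the products $\phi_{\boldsymbol l,\boldsymbol i}=\phi_{l_1,i_1}\otimes\dots\otimes\phi_{l_d,i_d}$. There are countably many of them. We call the span of any finite set of them a *sparse grid space*, so that adaptively refined grids are included. With $|\boldsymbol l|_1=l_1+\dots+l_d$, the *regular* sparse grid space of level $\ell\ge1$ is

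$$V_\ell^{(1)}=\sum_{\substack{l_1,\dots,l_d\ge1\\ |\boldsymbol l|_1\le\ell+d-1}}U_{l_1}\otimes\dots\otimes U_{l_d}.$$

For regular grids, $N\to\infty$ means $\ell\to\infty$. Directly from the definition,

$$U_k\otimes\dots\otimes U_k\subset V_\ell^{(1)}\qquad\text{for }\ell\ge dk. \tag{3.3}$$

The form $c$ is fixed on the span of all hat functions. The two choices in [8] are the gradient regularization $c(u,v)=\int_\Omega\nabla u\cdot\nabla v\,\mathrm d\boldsymbol x$ and the identity regularization $\boldsymbol C=\boldsymbol I$.

## 4 Asymptotic properties of the estimator

We first prove the consistency theorem. The later subsections concern other ways of taking the limit and are not needed for that proof.

### 4.1 Consistency

**Theorem 4.1.** *Let $f\in L^2(\Omega)$ and let $\lambda=\lambda_M\to0$, for example $\lambda=0$. With probability one, for every sparse grid space $V_N$,*

$$\lim_{M\to\infty}\|\hat f_N-f\|=\operatorname{dist}(f,V_N). \tag{4.4}$$

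*On the regular sparse grids,*

$$\Pr\Big(\lim_{N\to\infty}\lim_{M\to\infty}\|\hat f_N-f\|^2=0\Big)=1. \tag{4.5}$$

*Proof.* By the strong law of large numbers, with probability one, $\frac1M\sum_j\phi(\boldsymbol x_j)\to(f,\phi)$ for each of the countably many hat functions $\phi$. Let $p=\sum_ia_i\phi_i$ be the orthogonal projection of $f$ onto $V_N$. Since $(f,\phi_i)=(p,\phi_i)$, we have $\boldsymbol b\to\boldsymbol R\boldsymbol a$ on this event. As $\boldsymbol R$ is invertible,

$$\boldsymbol\alpha=(\boldsymbol R+\lambda_M\boldsymbol C)^{-1}\boldsymbol b\;\longrightarrow\;\boldsymbol R^{-1}\boldsymbol R\boldsymbol a=\boldsymbol a .$$

Thus $\hat f_N\to p$, which gives (4.4).

A continuous function that vanishes on $\partial\Omega$ is, by uniform continuity, the uniform limit of its piecewise multilinear interpolants in $U_k\otimes\dots\otimes U_k$. Such functions are dense in $L^2(\Omega)$. Hence $\operatorname{dist}(f,V_\ell^{(1)})\to0$ by (3.3), which gives (4.5). ∎

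Since $H^2_{\mathrm{mix}}\subset L^2$, this contains the result of [8]. No quantitative information is lost either. The argument in [8] bounds the limiting error by a multiple of the interpolation error, whereas (4.4) identifies it as the best approximation error, which is at most the interpolation error.

### 4.2 Order of the limits and choice of the parameter

The proof in [8] sends $M$ to infinity first and removes the regularization. Neither convention can simply be dropped.

**Proposition 4.1.** *Consider the regular sparse grids.*

*(a) If $\lambda=0$, then almost surely $\lim_{N\to\infty}\|\hat f_N-f\|=\infty$ for every fixed $M$. In particular, the error does not tend to zero when $M$ and $N$ grow independently.*

*(b) For the gradient regularization with a fixed $\lambda>0$, (4.5) fails for every nonconstant $f$.*

*Proof.* (a) Almost surely $\boldsymbol x_1\notin\partial\Omega$. For large $k$, a node of the full grid of width $2^{-k}$ nearest to $\boldsymbol x_1$ is then an interior node. Its nodal basis function $s$ satisfies $s\ge0$, $s(\boldsymbol x_1)\ge2^{-d}$, and $\|s\|\le2^{-kd/2}$. For $\ell\ge dk$, (2.1) and (3.3) give

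$$\|\hat f_N\|\ge\frac{(\hat f_N,s)}{\|s\|}\ge\frac{2^{kd/2-d}}{M},$$

and $k$ can be taken arbitrarily large.

(b) As in the proof of Theorem 4.1, $\hat f_N$ converges almost surely for $M\to\infty$. The limit $u_\ell$ satisfies $(u_\ell,s)+\lambda c(u_\ell,s)=(f,s)$ for all $s\in V_\ell^{(1)}$. The choice $s=u_\ell$ yields $\lambda\|\nabla u_\ell\|^2=(f-u_\ell,u_\ell)$. If $u_\ell\to f$ in $L^2$, then $\nabla u_\ell\to0$ in $L^2$, and so $f$ is constant. ∎

### 4.3 Simultaneous limits

The next theorem goes beyond the argument in [8]. Part (a) gives the double limit with no relation between $M$ and $N$, for the regularization term used in the experiments of [8]. Part (b) includes $\lambda=0$.

**Theorem 4.2.** *Let $f\in L^2(\Omega)$ and consider the regular sparse grids.*

*(a) If $\boldsymbol C=\boldsymbol I$ and $\lambda_M=M^{-\gamma}$ with $0<\gamma<1/4$, then almost surely $\|\hat f_N-f\|\to0$ as $\min\{M,N\}\to\infty$.*

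*(b) For any form $c$ and any $\lambda_M\to0$, if $N=N(M)\to\infty$ and $N/M\to0$, then almost surely $\|\hat f_N-f\|\to0$ as $M\to\infty$.*

*Proof.* Put $\nu(s)=\frac1M\sum_js(\boldsymbol x_j)-(f,s)$. By linearity, $\hat f_N=u+w$, where $u,w\in V_\ell^{(1)}$ solve

$$(u,s)+\lambda c(u,s)=(f,s),\qquad (w,s)+\lambda c(w,s)=\nu(s) \tag{4.6}$$

for all $s\in V_\ell^{(1)}$. The first equation says that $u$ minimizes $\|v-f\|^2+\lambda c(v,v)$ over $v\in V_\ell^{(1)}$. Given $\varepsilon>0$, fix $k$ and $v\in V_k^{(1)}$ with $\|v-f\|^2<\varepsilon$. Then $\|u-f\|^2\le\varepsilon+\lambda_Mc(v,v)$ for all $\ell\ge k$. Hence $u\to f$ however $M$ and $\ell$ tend to infinity, and it remains to show that $w\to0$.

We will use that independent centered random vectors $Y_j$ in a Euclidean space, with norms at most $B$, satisfy

$$\mathbb E\,\Big\|\frac1M\sum_{j=1}^MY_j\Big\|^4\le\frac{3B^4}{M^2}. \tag{4.7}$$

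Indeed, $\mathbb E[(Y_i,Y_j)(Y_k,Y_n)]$ vanishes if some index occurs exactly once, and at most $3M^2$ terms of the expansion remain.

*Part (a).* Write $w=\sum_i\beta_i\phi_i$, $\delta_i=\nu(\phi_i)$, and $z=\sum_i\delta_i\phi_i$, and let $|\cdot|$ be the Euclidean norm. Multiplying $(\boldsymbol R+\lambda\boldsymbol I)\boldsymbol\beta=\boldsymbol\delta$ by $\boldsymbol\beta^T\boldsymbol R$ gives

$$|\boldsymbol R\boldsymbol\beta|^2+\lambda\|w\|^2=(w,z),$$

so that $\|w\|\le\|z\|/\lambda$.

For each level $\boldsymbol l$ we have $\sum_{\boldsymbol i}\phi_{\boldsymbol l,\boldsymbol i}\le1$ and $\int_\Omega\phi_{\boldsymbol l,\boldsymbol i}\,\mathrm d\boldsymbol x\le2^{-|\boldsymbol l|_1}$. By the Cauchy–Schwarz inequality, $(\sum_{\boldsymbol i}t_{\boldsymbol i}\phi_{\boldsymbol l,\boldsymbol i})^2\le\sum_{\boldsymbol i}t_{\boldsymbol i}^2\phi_{\boldsymbol l,\boldsymbol i}$ for all real $t_{\boldsymbol i}$. Integrating this and applying the triangle inequality over the levels, we get

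$$\|z\|\le Z_M:=\sum_{\boldsymbol l}2^{-|\boldsymbol l|_1/2}\,|\boldsymbol\delta_{\boldsymbol l}|,\qquad \boldsymbol\delta_{\boldsymbol l}=\big(\nu(\phi_{\boldsymbol l,\boldsymbol i})\big)_{\boldsymbol i}.$$

The sum runs over all levels, so $Z_M$ does not depend on the grid. Each $\boldsymbol\delta_{\boldsymbol l}$ is a mean of $M$ independent centered vectors of norm at most $2$. Since $\sum_{\boldsymbol l}2^{-|\boldsymbol l|_1/2}<\infty$, Minkowski's inequality and (4.7) give $\mathbb EZ_M^4=\mathcal O(M^{-2})$. Thus $\mathbb E(Z_M/\lambda_M)^4=\mathcal O(M^{4\gamma-2})$, which is summable. Therefore $Z_M/\lambda_M\to0$ almost surely, and $w\to0$ uniformly in $N$.

*Part (b).* We first construct an orthonormal basis $e_1,\dots,e_N$ of $V_\ell^{(1)}$ whose kernel $K(\boldsymbol x,\boldsymbol y)=\sum_ne_n(\boldsymbol x)e_n(\boldsymbol y)$ satisfies

$$\|K(\boldsymbol x,\cdot)\|^2=K(\boldsymbol x,\boldsymbol x)\le8^dN. \tag{4.8}$$

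Let $D_1=U_1$, and for $k\ge2$ let $D_k$ be the orthogonal complement of $U_{k-1}$ in $U_k$. Then $\dim D_k\ge2^{k-1}$. A linear function $v$ on an interval of length $h$ satisfies $\max v^2\le\frac4h\int v^2$. An orthonormal basis $\{e\}$ of $D_k$ therefore satisfies

$$\sum_ee(x)^2=\max_{v\in D_k,\ \|v\|=1}v(x)^2\le4\cdot2^k\le8\dim D_k.$$

The space $V_\ell^{(1)}$ is the orthogonal sum of the spaces $D_{l_1}\otimes\dots\otimes D_{l_d}$ with $|\boldsymbol l|_1\le\ell+d-1$. Taking product bases and summing over $\boldsymbol l$ gives (4.8).

Let $p$ be the orthogonal projection of $f$ onto $V_\ell^{(1)}$. The functions $Y_j=K(\boldsymbol x_j,\cdot)-p$ are independent and centered, with norms at most $B=2\sqrt{8^dN}$. Their mean $\xi=\frac1M\sum_jY_j$ satisfies $(\xi,s)=\nu(s)$ for all $s\in V_\ell^{(1)}$. The choice $s=w$ in (4.6) thus gives $\|w\|\le\|\xi\|$.

For $m\ge1$ we have

$$\Big\|\sum_{j\le m}Y_j\Big\|^2\le mB^2+T_{m,\ell},\qquad T_{m,\ell}=2\sum_{i<j\le m}(Y_i,Y_j).$$

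The terms of $T_{m,\ell}$ are centered and uncorrelated. Moreover, $(Y_1,Y_2)$ arises from $K(\boldsymbol x_1,\boldsymbol x_2)$ by centering in each variable, which does not increase the second moment. Using $2f(\boldsymbol x)f(\boldsymbol y)\le f(\boldsymbol x)^2+f(\boldsymbol y)^2$, the symmetry of $K$, and (4.8), we obtain

$$\mathbb ET_{m,\ell}^2\le2m^2\iint K(\boldsymbol x,\boldsymbol y)^2f(\boldsymbol x)^2\,\mathrm d\boldsymbol y\,\mathrm d\boldsymbol x\le2\cdot8^d\,m^2N\|f\|^2 .$$

Let $\tau_m$ be the maximum of $|T_{m,\ell}|/m^2$ over the levels $\ell$ with $N\le m$, or zero if there are none. Since $N\ge2^\ell-1$, there are at most $\log_2(m+1)$ such levels. Hence $\mathbb E\tau_m^2=\mathcal O(\log(m+1)/m)$. This is summable over the perfect squares $m$, so $\tau_m\to0$ almost surely along the squares.

Finally, let $m=\lfloor\sqrt M\rfloor^2$. Then $M-m\le2\sqrt M$, and $N\le m$ for large $M$. Separating the first $m$ terms of $\xi$ from the others gives

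$$\|\xi\|\le\frac B{\sqrt m}+\sqrt{\tau_m}+\frac{2B}{\sqrt M}.$$

This tends to zero almost surely because $B^2=\mathcal O(N)=o(M)$. ∎

The devices in this proof are classical. The treatment of $u$ is the usual comparison argument of Tikhonov regularization, and slowly vanishing regularization for density estimation is discussed in [11, Ch. 7]. Fourth moments and the subsequence of squares are the methods of Cantelli and Rajchman for the strong law, see [3, Ch. 5]. The $D_k$ are prewavelet spaces, cf. [5]. The splitting of the squared error into diagonal and off-diagonal terms appears, e.g., in [6].

The condition $N/M\to0$ in part (b) cannot be weakened in general. Take $f=1$, $\lambda=0$, and $N\ge2$. Then $\|\hat f_N-f\|\ge\|\xi\|$ and

$$\mathbb E\|\xi\|^2=\frac{N-\|p\|^2}{M}\ge\frac{N}{2M},$$

while $\mathbb E\|\xi\|^4=\mathcal O(N^2/M^2)$ by (4.7). By the Paley–Zygmund inequality, $\|\xi\|^2\ge N/(4M)$ with a probability bounded below in terms of $d$ alone. Even convergence in probability thus forces $N/M\to0$.

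Theorem 4.2 also extends to grids chosen from the data. The bound $\|w\|\le Z_M/\lambda_M$ holds for every sparse grid space, and $\|w\|\le\|\xi\|$ holds for every sparse grid space contained in $V_\ell^{(1)}$. It therefore suffices that each hat function belongs to the grid for all large $M$ and, in part (b), that the grid lies in a regular one with $o(M)$ points. We do not claim that the refinement criterion or the cross validation procedure of [8] meets our hypotheses.

## 5 Conclusions

The consistency theorem of [8], with $M\to\infty$ taken before $N\to\infty$, follows from the scalar strong law, the continuity of matrix inversion, and the density of the hat functions in $L^2$. The proof applies to every square-integrable density on the unit cube and to every vanishing regularization parameter. For $\lambda=0$, the sample size and the grid cannot grow independently. On regular sparse grids, they can grow together if $\lambda\to0$ and $N/M\to0$, and independently for the identity regularization with $\lambda=M^{-\gamma}$, $0<\gamma<1/4$.
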